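\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\title{Superexpressive activations via Taylor's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite family of activations is \emph{superexpressive} if, in each dimension, one network architecture with these activations approximates all continuous functions on the cube arbitrarily well. Yarotsky proved this property for three elementary families, among them $\{\sin,\arcsin\}$. We give a short, self-contained proof of his theorem. Its main step stores any finite table of values in the ``digits'' of one weight and reads them back by Taylor's formula. The proof needs no rational independence, irrational windings, Kolmogorov superpositions, partitions of unity or approximate multiplication. It keeps the original size bounds, gives the weights explicitly, and replaces analyticity by smoothness.
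\end{abstract}

\section{Introduction}
A neural network usually has to grow in order to become more accurate. \citet{maiorov1999lower} found a specially constructed activation for which a change of weights is enough. \citet{yarotsky2021} named this property superexpressiveness (see Definition~\ref{def:super} below) and showed that it occurs for elementary functions.

\begin{theor}[{\citealt[Theorem 3]{yarotsky2021}}]\label{th:yar}
Let $\sigma_1$ be real analytic and non-polynomial on some open interval, and let
\begin{equation}\label{eq:sigma3}
\sigma_3(x)=\begin{cases}
-\frac1x,&x<-1,\\
\frac1\pi\big(x\arcsin x+\sqrt{1-x^2}\big)+\frac32x+b,&|x|\le1,\\
7-\frac3x+\frac{\sin\omega x}{\pi x^2},&x>1,
\end{cases}
\end{equation}
with $(b,\omega)=(2,\pi)$. Then the families
\[
\mathcal A_1=\{\sigma_1,\lfloor\cdot\rfloor\},\qquad
\mathcal A_2=\{\sin,\arcsin\},\qquad
\mathcal A_3=\{\sigma_3\}
\]
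are superexpressive. Moreover, $\sigma_3$ is a bounded, strictly increasing $C^1$ function.
\end{theor}

The values $(b,\omega)=(2,\pi)$ are those of the function plotted in Yarotsky's paper. The formula printed there has $(b,\omega)=(0,1)$, evidently a misprint, since it jumps at $x=-1$. We prove superexpressiveness for both versions.

The original proof has two main parts. The first fits a finite table of values. Analyticity and a countability argument make the numbers $\sigma_1(c+wn)$, $n=1,\ldots,N$, rationally independent, and then Kronecker's theorem on the density of irrational windings, proved in an appendix, is applied. The second part removes the floor function. In one variable this is done by a partition of unity and approximate multipliers, and the Kolmogorov Superposition Theorem (KST; \citealt{kolmogorov1957}) is invoked for several variables. Windings and the KST also underlie the construction of \citet{shen2022} for a different activation. The generalization of the first part in \citet{yarotsky2023} again goes through Kronecker's theorem.

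Several recent papers avoid these tools for suitably chosen activations. \citet{fan2026} store the table by the Chinese remainder theorem. \citet{cheng2026} combine the floor with an exponential to extract digits, and \citet{li2026tradeoffs} combine a triangle wave with an exponential to obtain sharp $L^p$ bounds. These encodings rest on the arithmetic of $1/x$ or of the exponential, so they do not apply to the arbitrary $\sigma_1$ of Theorem~\ref{th:yar}. \citet{li2026sobolev} obtain Sobolev approximation by gluing shifted grids instead of using the KST, with width exponential in the dimension.

In Section~\ref{sec:super} we prove all of Theorem~\ref{th:yar} by elementary calculus. The first part of the original proof is replaced by one short lemma. The numbers $\sigma_1(c+wn)$ are integer combinations, up to a small remainder, of Taylor terms of sizes $1,w,w^2,\ldots$. For small $w$ these sizes are far apart, so a common multiplier can adjust the terms modulo~$1$ one at a time. The second part is replaced by taking the median of $2d+1$ shifted copies of one network, directly in dimension $d$.

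This use of Taylor terms is, to our knowledge, new. The other ideas have earlier sources. Choosing a multiplier scale by scale is the classical argument for lacunary sequences, and nonvanishing derivatives of the activation are a standard tool in universal approximation \citep{leshno1993}. Our architecture for $\mathcal A_1$ is Yarotsky's, which numbers grid cells as in \citet{shen2021}. We also follow him in forming a staircase from a triangle wave and in recovering $\arcsin$ from a difference quotient of $\sigma_3$. The median device is due to \citet{lu2021}, and \citet{siegel2023} implements it by sorting. Its version with $2d+1$ diagonal shifts, reminiscent of Kolmogorov's grids, appears in \citet{hong2024} and \citet{nagler2026}. No result of these papers is assumed below.

\section{Superexpressiveness of the three families}\label{sec:super}
We use the network model of \citet{yarotsky2021}. An architecture is a directed acyclic graph with $d$ inputs, one output, and an activation assigned to each hidden neuron. A hidden neuron applies its activation to an affine function of its incoming signals, and this argument must stay in the domain of the activation. The output is an affine function of its incoming signals. The coefficients of all these affine functions are the weights.

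\begin{defin}\label{def:super}
A finite family $\mathcal A$ is \emph{superexpressive} if for every $d\ge1$ there is an architecture with activations in $\mathcal A$ whose weights can be chosen to approximate any given $f\in C([0,1]^d)$ uniformly within any given $\epsilon>0$.
\end{defin}

We prove the following slightly stronger form of Theorem~\ref{th:yar}.

\begin{theor}\label{th:main}
Let $\sigma_1$ be $C^\infty$ and non-polynomial on some open interval, and let $\sigma_3$ be given by \eqref{eq:sigma3} with any $b\in\mathbb R$ and $\omega>0$. Then $\mathcal A_1$ is superexpressive with $d+2$ hidden neurons, and $\mathcal A_2,\mathcal A_3$ are superexpressive with $O(d^2)$ neurons and connections. For $(b,\omega)=(2,\pi)$, the function $\sigma_3$ is bounded, strictly increasing and $C^1$.
\end{theor}

We denote the fractional part and the triangle wave by
\begin{equation}\label{eq:tau}
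\phi(t)=t-\lfloor t\rfloor,\qquad
\tau(t)=\operatorname{dist}(t,\mathbb Z)=\tfrac14-\tfrac1{2\pi}\arcsin(\cos2\pi t).
\end{equation}
Both have period $1$ and equal $t$ on $[0,\frac12]$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Each of the three constructions builds on the preceding one.

\medskip\noindent
\emph{Proof for $\mathcal A_1$.} We first fit a finite table modulo $1$.

\begin{lemma}\label{lm:fit}
Let $\sigma$ be $C^\infty$ and non-polynomial on an open interval $I$, and let $y_0,\ldots,y_N\in\mathbb R$. Then there are $c\in I$ and numbers $s=s(w)$ such that, as $w\searrow0$,
\[
s\,\sigma(c+wn)\equiv y_n+O(w)\pmod1,\qquad n=0,\ldots,N.
\]
\end{lemma}
\begin{proof}
Since $\sigma$ is not a polynomial, $\sigma^{(N)}$ has no zeros on some subinterval. There $\sigma^{(N-1)}$ is strictly monotone, so it has no zeros on a smaller subinterval, and so on. This gives $c\in I$ with $a_k=\sigma^{(k)}(c)/k!\ne0$ for $k=0,\ldots,N$. By Taylor's formula and by polynomial interpolation,
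\begin{equation}\label{eq:taylor}
\sigma(c+wn)=\sum_{k=0}^Na_kw^kn^k+O(w^{N+1}),\qquad
y_n=\sum_{k=0}^Np_kn^k
\end{equation}
for $n=0,\ldots,N$ and some real $p_k$. Define the ``digits'' $s_N,s_{N-1},\ldots,s_0$, in this order, and then $s$, by
\begin{equation}\label{eq:digits}
s_k=\frac1{a_k}\,\phi\Big(p_k-a_k\sum_{j=k+1}^Ns_jw^{k-j}\Big),\qquad
s=\sum_{j=0}^Ns_jw^{-j}.
\end{equation}
We have $|s_k|\le1/|a_k|$ regardless of $w$. Hence $s=O(w^{-N})$ and
\[
sa_kw^k=a_k\sum_{j\ge k}s_jw^{k-j}+O(w)\equiv p_k+O(w)\pmod1.
\]
Multiply this congruence by the integer $n^k$ and sum over $k$. The claim follows from \eqref{eq:taylor}, because $s\cdot O(w^{N+1})=O(w)$.
\end{proof}

Now let $f\in C([0,1]^d)$ and $0<\epsilon<\frac18$. As the output neuron is affine, we may assume that $\frac18\le f\le\frac38$. Choose $M\in\mathbb N$ so that $|f(\mathbf x)-f(\mathbf x')|<\epsilon/2$ whenever $\|\mathbf x-\mathbf x'\|_\infty\le1/M$. The linear form
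\[
\ell(\mathbf z)=\sum_{i=1}^d(M+1)^{i-1}z_i
\]
maps the grid $G=\{0,\ldots,M\}^d$ bijectively onto $\{0,\ldots,N\}$, where $N=(M+1)^d-1$. For any $\sigma$ as in Lemma~\ref{lm:fit}, apply the lemma to the table $y_{\ell(\mathbf m)}=f(\mathbf m/M)$, $\mathbf m\in G$, and put
\[
U(\mathbf z)=s\,\sigma(c+w\ell(\mathbf z)).
\]
Fix $w$ so small that the errors in the lemma are below $\epsilon/2$, and that $c+w\ell(\mathbf z)\in I$ for all $\mathbf z\in[-1,M+1]^d$. Then, whenever $\mathbf x\in[0,1]^d$, $\mathbf m\in G$ and $\|\mathbf m-M\mathbf x\|_\infty\le1$,
\begin{equation}\label{eq:key}
\phi(U(\mathbf m))=\tau(U(\mathbf m))\in\big(f(\mathbf x)-\epsilon,\;f(\mathbf x)+\epsilon\big).
\end{equation}
Indeed, $U(\mathbf m)$ is congruent modulo $1$ to a point of this interval, and the interval lies in $[0,\frac12]$.

Taking $\sigma=\sigma_1$, we see that $\phi\big(U(\lfloor Mx_1\rfloor,\ldots,\lfloor Mx_d\rfloor)\big)$ approximates $f$ within $\epsilon$. This is a network with $d+1$ floor neurons and one $\sigma_1$-neuron.

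\medskip\noindent
\emph{Proof for $\mathcal A_2$.} We show that $\{\sigma,\tau\}$ is superexpressive for every $\sigma$ as in Lemma~\ref{lm:fit}. This suffices: we can take $\sigma=\sin$, and by \eqref{eq:tau} one $\sin$-neuron followed by one $\arcsin$-neuron computes $\tau$.

Let $\delta=\frac1{2d+1}$. As a substitute for the floor we use the function $r$, computed with three $\tau$-neurons by
\[
v(t)=t-\frac14+\frac{\tau(t+\delta)-\tau(t)}{4\delta},\qquad r(t)=v(t)-\tau(v(t)).
\]
The function $v$ is piecewise linear and satisfies $v(t+1)=v(t)+1$. At its consecutive breakpoints $0,\frac12-\delta,\frac12,1-\delta$ it takes the values $0,\frac12-\delta,0,\frac12-\delta$. So for each integer $m$ it maps $[m,m+1-\delta]$ into $[m,m+\frac12]$, and therefore
\begin{equation}\label{eq:floor}
r(t)=\lfloor t\rfloor\quad\text{unless}\quad\phi(t)\in(1-\delta,1).
\end{equation}
Also, $t-1\le r(t)\le t$ for all $t$, since $v(t)-t$ and $r(t)-v(t)$ lie in $[-\frac12,0]$. We can thus define, on $[0,1]^d$,
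\begin{align*}
F_q(\mathbf x)&=\tau\Big(U\big(r(Mx_1+q\delta),\ldots,r(Mx_d+q\delta)\big)\Big),\qquad q=0,\ldots,2d,\\
\widetilde f&=\operatorname{median}(F_0,\ldots,F_{2d}).
\end{align*}

Fix $\mathbf x$. For each $i$, the $2d+1$ numbers $Mx_i+q\delta$ are equally spaced modulo $1$ with step $\delta$, so at most one of them is exceptional in \eqref{eq:floor}. Hence at least $d+1$ values of $q$ are exceptional for no $i$. For such $q$ the argument of $U$ is $\mathbf m=(\lfloor Mx_i+q\delta\rfloor)_{i=1}^d$. This point lies in $G$ and satisfies $\|\mathbf m-M\mathbf x\|_\infty\le1$, so $|F_q(\mathbf x)-f(\mathbf x)|<\epsilon$ by \eqref{eq:key}. An interval containing $d+1$ out of $2d+1$ numbers contains their median. Thus $|\widetilde f(\mathbf x)-f(\mathbf x)|<\epsilon$.

Each $F_q$ takes values in $[0,\frac12]$ and needs $O(d)$ neurons and connections. Bubble sort finds the median by a fixed sequence of $d(2d+1)$ steps, each replacing two numbers $u,u'\in[0,\frac12]$ by their minimum and maximum. Since $\tau(u-u')=|u-u'|$, these two values are
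\[
\tau\Big(\frac{u+u'\mp\tau(u-u')}2\Big),
\]
so a step costs three $\tau$-neurons. Hence $\widetilde f$ has a fixed architecture with $O(d^2)$ neurons and connections.

\medskip\noindent
\emph{Proof for $\mathcal A_3$.} Take the $\{\sigma,\tau\}$-network just built, with $\sigma=\sigma_3$ and $I=(-\infty,-1)$. We claim that a fixed network of three $\sigma_3$-neurons approximates $\tau$ arbitrarily well on any bounded interval $J$.

As $T\to+\infty$ along the multiples of $2\pi/\omega$,
\[
\pi T^2\big(\sigma_3(T+x)-\sigma_3(T)\big)-3\pi x
=\frac{T^2\sin\omega x}{(T+x)^2}-\frac{3\pi x^2}{T+x}\longrightarrow\sin\omega x
\]
uniformly on bounded sets. Put $x=(2\pi t+\frac\pi2)/\omega$. Then for any $0<h<\frac13$, one neuron and an affine term give a function $z(t)$ within $h$ of $(1-3h)\cos2\pi t$ on $J$. Both $z(t)$ and $z(t)+h$ lie in $(-1,1)$, where $\sigma_3'=\frac1\pi\arcsin+\frac32$. By the mean value theorem,
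\[
\widetilde\tau(t):=1-\frac{\sigma_3(z(t)+h)-\sigma_3(z(t))}{2h}=\frac14-\frac1{2\pi}\arcsin\xi
\]
for some $\xi$ with $|\xi-\cos2\pi t|\le5h$. The claim now follows from \eqref{eq:tau} and the uniform continuity of $\arcsin$.

Replace each $\tau$-neuron by $\widetilde\tau$; this enlarges the network by at most a constant factor. In the original network, the argument of each neuron ranges over a compact subset of an open set ($\mathbb R$ or $I$) on which its activation is continuous. So, as $\widetilde\tau\to\tau$ locally uniformly, induction along the graph shows that the signals converge uniformly on $[0,1]^d$ to the original ones. In particular, the output converges to $\widetilde f$, and $\mathcal A_3$ is superexpressive.

Finally, let $(b,\omega)=(2,\pi)$. The three pieces of $\sigma_3$ have the positive derivatives
\[
\frac1{x^2},\qquad\frac{\arcsin x}\pi+\frac32,\qquad
\frac1{x^2}\Big(3+\cos\pi x-\frac{2\sin\pi x}{\pi x}\Big).
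\]
Adjacent pieces share the value $1$ and slope $1$ at $x=-1$, and the value $4$ and slope $2$ at $x=1$. The limits at $-\infty$ and $+\infty$ are $0$ and $7$. Thus $\sigma_3$ is $C^1$, strictly increasing and bounded.
\end{proof}

\section{Discussion}
We have derived Theorem~\ref{th:yar} from the recursion \eqref{eq:digits} and a majority count. We close with comments on two questions raised by \citet{yarotsky2021}.

The first is how to find the weight $s$, which the original proof obtains by a pigeonhole search on an $N$-dimensional torus. Here, given $w$ and the $a_k$, interpolation and \eqref{eq:digits} take $O(N^2)$ exact arithmetic and floor operations. For $\sigma=\sin$ the remaining choices are explicit too. Take $c=\pi/4$, so that $|a_k|=1/(\sqrt2\,k!)$ for all $k\ge0$. In the expansion
\[
s\sin(c+wn)=\sum_{j=0}^N\sum_{k=0}^\infty s_ja_kw^{k-j}n^k,
\]
the terms with $k\le j$ add up to $y_n$ modulo $1$. For $N\ge1$, the other terms contribute at most
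\[
\sum_{j=0}^N\sum_{k>j}\frac{j!}{k!}\,w^{k-j}N^k\le(N+1)N^N(e^{Nw}-1).
\]
Since $e^x-1\le2x$ on $[0,1]$, the choice $w=\frac\epsilon4(N+1)^{-N-2}$ makes this less than $\epsilon/2$, as required. The weight $s$ can still be enormous, so the construction is not a practical numerical method.

The second question is whether $\sin$ alone is superexpressive, and our argument does not decide it. Lemma~\ref{lm:fit} needs only the sine, but we use the triangle wave, and hence $\arcsin$, to pass from the grid to the whole cube.

\begin{thebibliography}{99}

\bibitem[Cheng et~al.(2026)]{cheng2026}
Cheng, Z., Wang, L.-L., and Wang, Z.
Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity.
arXiv:2609.35628, 2026.

\bibitem[Fan et~al.(2026)]{fan2026}
Fan, F.-L., Li, Z.-Y., Wang, C.-Y., and Wang, J.-J.
On explicit super-expressive approximation for neural networks.
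arXiv:2607.06781, 2026.

\bibitem[Hong \& Kratsios(2024)]{hong2024}
Hong, R. and Kratsios, A.
Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity.
arXiv:2409.12335, 2024.

\bibitem[Kolmogorov(1957)]{kolmogorov1957}
Kolmogorov, A.~N.
On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition.
\emph{Doklady Akademii Nauk SSSR}, 114:953--956, 1957.

\bibitem[Leshno et~al.(1993)]{leshno1993}
Leshno, M., Lin, V.~Ya., Pinkus, A., and Schocken, S.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\emph{Neural Networks}, 6:861--867, 1993.

\bibitem[Li et~al.(2026a)]{li2026tradeoffs}
Li, B., Shen, Z., Yang, H., and Zhang, S.
Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression.
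arXiv:2609.25710, 2026a.

\bibitem[Li et~al.(2026b)]{li2026sobolev}
Li, B., Yang, H., and Zhang, S.
Sobolev approximation by fixed-size neural networks with arbitrary accuracy.
arXiv:2606.16975, 2026b.

\bibitem[Lu et~al.(2021)]{lu2021}
Lu, J., Shen, Z., Yang, H., and Zhang, S.
Deep network approximation for smooth functions.
\emph{SIAM Journal on Mathematical Analysis}, 53(5):5465--5506, 2021.

\bibitem[Maiorov \& Pinkus(1999)]{maiorov1999lower}
Maiorov, V. and Pinkus, A.
Lower bounds for approximation by MLP neural networks.
\emph{Neurocomputing}, 25:81--91, 1999.

\bibitem[Nagler(2026)]{nagler2026}
Nagler, T.
Optimal approximation of smooth functions by ReLU neural networks.
arXiv:2610.22693, 2026.

\bibitem[Shen et~al.(2021)]{shen2021}
Shen, Z., Yang, H., and Zhang, S.
Neural network approximation: Three hidden layers are enough.
\emph{Neural Networks}, 141:160--173, 2021.

\bibitem[Shen et~al.(2022)]{shen2022}
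Shen, Z., Yang, H., and Zhang, S.
Deep network approximation: Achieving arbitrary accuracy with fixed number of neurons.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2107.02397.

\bibitem[Siegel(2023)]{siegel2023}
Siegel, J.~W.
Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces.
\emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Yarotsky(2021)]{yarotsky2021}
Yarotsky, D.
Elementary superexpressive activations.
In \emph{International Conference on Machine Learning}, 2021. arXiv:2102.10911.

\bibitem[Yarotsky(2023)]{yarotsky2023}
Yarotsky, D.
Structure of universal formulas.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2311.03910.

\end{thebibliography}

\end{document}
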